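# Constructing Partially Exact Convex Approximation Sets from the Weighted Sum Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex approximation set for a problem with $d$ objectives approximates every feasible image by a convex combination of images of its members. Helfrich, Ruzika, and Thielen compute such a set from an $\alpha$-approximation algorithm for the weighted sum scalarization, losing a further factor $1+\varepsilon$ in every objective. They leave open what is needed to be exact in one or several objectives.

We show that the same subroutine suffices to avoid this loss in $\lceil d/2\rceil$ objectives, which may depend on the approximated solution. More generally, the loss-free objectives can be required to form a member of a given set family if and only if this family, viewed as a hypergraph, is not 2-colorable. Our algorithm returns a single set that satisfies all of these requirements, for minimization and for maximization problems. The set has $\mathcal O((L/\sqrt\varepsilon)^{d-1})$ elements, where $L$ is the encoding length of the objective values plus $\log(1/\varepsilon)$. The numbers of subroutine calls and arithmetic operations exceed this bound by a factor of only $\mathcal O(\log(2/\varepsilon))$.

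**Keywords:** Multiobjective Optimization; Convex Approximation Sets; Partially Exact Approximation; Weighted Sum Scalarization

## 1 Introduction

A problem with conflicting objectives usually has far too many nondominated images to list them all. One therefore looks for a small set of solutions that represents all others up to a multiplicative error. In a *convex approximation set*, convex combinations of images may serve as representatives. Such sets are attractive because they can be computed whenever weighted sums of the objectives can be optimized, exactly or approximately.

Some error is unavoidable if the set is to be small, but it need not occur in every objective. With three objectives, for instance, one may ask that every feasible solution be matched exactly in two objectives and up to a factor $1+\varepsilon$ in the third. In this article, we determine which demands of this kind can be met by convex approximation sets of polynomial size, and we show how to meet all of them using weighted sums only.

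### 1.1 Related Literature

Papadimitriou and Yannakakis (2000) prove that classic $(1+\varepsilon)$-approximation sets, in which no convex combinations are allowed, can always be chosen of polynomial size. Diakonikolas and Yannakakis (2008) introduce convex approximation sets and link their computability to the weighted sum scalarization.

Suppose that all positive objective values lie in $[\mathrm{LB},\mathrm{UB}]$ and that an $\alpha$-approximation algorithm $\mathtt{ALG}_\alpha$ for weighted sums is given. Helfrich et al. (2022) obtain a $((1+\varepsilon)\alpha)$-convex approximation set by calling $\mathtt{ALG}_\alpha$ on a grid of $\mathcal O(G)$ weight vectors, where
$$G:=\Big(\frac1\varepsilon\log\frac{2\alpha\,\mathrm{UB}}{\varepsilon\,\mathrm{LB}}\Big)^{d-1}.$$
Our starting point is the main theorem of Helfrich, Ruzika, and Thielen (2023, Theorem 4.6). Their adaptive algorithm achieves the same quality with $\mathcal O(G)$ solutions in time
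$$\mathcal O\big(T_{\mathrm{LB}/\mathrm{UB}}+G^{\lfloor d/2\rfloor+2}+G\cdot T_{\mathtt{ALG}_\alpha}\big).$$
Nemesch et al. (2025) give a grid-free algorithm that is faster in experiments, and Nemesch et al. (2026) extend the adaptive approach to parametric problems with polyhedral parameter sets. All of these guarantees allow the factor $1+\varepsilon$ in every objective.

Partial exactness has been studied for classic approximation sets. Herzel et al. (2021) show that sets that are exact in one prescribed objective can be computed efficiently if and only if the so-called *dual restrict problem* can be solved efficiently. Bökler et al. (2026) extend this framework to APX-hard problems.

The work closest to ours is by Bazgan et al. (2024). Using dominating sets in majority tournaments (Alon et al. 2006), they prove the *existence* of polynomial-size sets that approximate each solution exactly in $\lceil d/2\rceil$ objectives, and they show that this number cannot be increased. We are not aware of a general polynomial-time algorithm that obtains exactness in several objectives from weighted sums. In their conclusion, Helfrich et al. (2023) ask whether the dual restrict problem must be tractable for partially exact *convex* approximation sets to be computable in polynomial time.

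### 1.2 Our Contribution

We strengthen the theorem of Helfrich et al. (2023) under the same assumptions.

1. **Approximation quality.** For every feasible solution and every family $\mathcal F$ of sets of objectives that is not 2-colorable, our set achieves the factor $\alpha$ in all objectives of some $F\in\mathcal F$, and $(1+\varepsilon)\alpha$ in the others (Theorem 4.3). For $\alpha=1$, this gives exactness in $\lceil d/2\rceil$ objectives, and also exactness in any one prescribed objective.
2. **Optimality of the guarantee.** Every 2-colorable family requires exponentially many solutions in general (Proposition 5.1).
3. **The dual restrict problem.** Its tractability is not necessary. For one prescribed exact objective, Corollary 4.5 gives a condition that is necessary and sufficient.
4. **Complexity.** For fixed $\alpha$ and integer objective values with $\mathrm{LB}=1$, these guarantees need only $\mathcal O(\varepsilon^{(d-1)/2}G)$ solutions. The running time is nearly linear in this bound. For general rational values, exactness requires replacing $\log(\mathrm{UB}/\mathrm{LB})$ in the bound by the encoding length (cf. Proposition 5.3). For the original guarantee $(1+\varepsilon)\alpha$, no such replacement is needed.

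The main new tool is Proposition 3.2, which reduces all of these demands to exactness in a single aggregated objective. Its proof uses an elementary form of the plank argument, whose sharp versions are due to Bang (1951) and Ball (1991). The dependence on $\sqrt\varepsilon$ rests on the idea of Dudley (1974) and Bronshtein and Ivanov (1975) to discretize the sum of a boundary point and its normal vector.

Section 2 fixes the notation. Section 3 develops the building blocks, and Section 4 presents the algorithm. Section 5 contains the lower bounds.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. For vectors, $\leqq$ is the componentwise order, $\circ$ is the componentwise product, and $\mathbf 1$ is the all-ones vector. The positive part $u^+$, the negative part $u^-$, and $|u|=u^++u^-$ are taken componentwise. The subvector of $u$ indexed by $H$ is $u_H$. Logarithms are binary, and constants in $\mathcal O(\cdot)$ depend only on $d$.

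An instance consists of a nonempty set $X$ of feasible solutions and objectives $f=(f_1,\dots,f_d)$. Either all objectives are minimized, in which case we set $s:=1$, or all are maximized, in which case $s:=-1$. We adopt the assumptions of Helfrich et al. (2023).

**Assumption 2.1.** The number $d\ge2$ is constant, and the objective values are rational and computable in polynomial time. In polynomial time $T_{\mathrm{LB}/\mathrm{UB}}$, one can compute rationals $0<\mathrm{LB}\le\mathrm{UB}$ and a polynomially bounded integer $m\geq 1$ such that all values $f_i(x)$ lie in $\{0\}\cup[\mathrm{LB},\mathrm{UB}]$ and have numerator and denominator at most $2^m$.

**Assumption 2.2.** For some rational $\alpha\ge1$ of polynomial encoding length, a polynomial-time algorithm $\mathtt{ALG}_\alpha$ returns, for each nonzero rational $\lambda\geqq0$, a solution $x$ with $s\,\lambda^\top f(x)\le s\,\alpha^s\lambda^\top f(x')$ for all $x'\in X$. The time for one call, including the evaluation of $f(x)$, is denoted by $T_{\mathtt{ALG}_\alpha}$.

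We enlarge $m$ so that $2^m$ also bounds the numerators and denominators of $\alpha$, $\mathrm{LB}$, and $\mathrm{UB}$. Running times count arithmetic operations, including rounded square roots, on numbers of polynomial encoding length.

A point $q$ *$\beta$-approximates $x$ in objective $i$* if $q_i\le\beta f_i(x)$ (minimization) or $q_i\ge f_i(x)/\beta$ (maximization).

**Definition 2.3.** Let $1\le\beta\le\beta'$ and let $\mathcal F$ be a family of subsets of $[d]$. A set $S\subseteq X$ is a *$(\beta,\beta',\mathcal F)$-convex approximation set* if, for each $x\in X$, there are $q\in\operatorname{conv}f(S)$ and $F\in\mathcal F$ such that $q$ $\beta$-approximates $x$ in all objectives of $F$ and $\beta'$-approximates $x$ in all other objectives.

For $\beta=\beta'$ and $\mathcal F\neq\emptyset$, this is the usual notion of a $\beta$-convex approximation set.

**Definition 2.4.** The family $\mathcal F$ is *2-colorable* if there is a set $A\subseteq[d]$ such that every $F\in\mathcal F$ meets both $A$ and $[d]\setminus A$.

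The following families are not 2-colorable:

- the family $\{\{i\}\}$, for any $i\in[d]$;
- the family of all subsets of size $\lceil d/2\rceil$;
- the pairs $\{1,j\}$, $j\ge2$, together with $\{2,\dots,d\}$;
- for $d=7$, the lines of the Fano plane.

In Sections 3 and 4, we work with the scaled objectives $\bar f:=f/(\alpha\,\mathrm{UB})$. We call $\bar f(x)$ the *image* of $x$ and write $Q(S):=\operatorname{conv}\bar f(S)$. The *target* of $x$ is $\alpha^s\bar f(x)$. All images and targets lie in $[0,1]^d$. The image $y$ of the solution $\mathtt{ALG}_\alpha(\lambda)$ satisfies
$$s\,\lambda^\top(y-z)\le0\qquad\text{for every target }z.\tag{1}$$
This is the only property of $\mathtt{ALG}_\alpha$ that we use.

## 3 Foundations

Section 3.1 shows that it suffices to be exact in one weighted sum of objectives at a time, with weights from a grid that does not depend on $\varepsilon$. Sections 3.2 and 3.3 solve this simpler task up to a very small additive error.

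### 3.1 Reduction to One Aggregated Objective

We define
$$\delta:=\frac1{4d^2},\qquad C:=3\,(1+1/\delta)^{d-1},\qquad \Gamma:=\{(1+\delta)^a: a\in\mathbb Z\}.$$
Let $U\subseteq\mathbb R^d$ be compact and convex, and let $b\in\mathbb R^d$ have positive components. Later, $U$ will consist of the error vectors attainable for a fixed target, and $b$ will be the tolerated error.

**Property 1 (Aggregation Property).** For each nonempty $H\subseteq[d]$ and each $w\in\Gamma^H$, there is a point $u\in U$ with $w^\top u_H\le0$ and $u_j\le b_j$ for all $j\notin H$.

This property does not bound the individual components of $u_H$. Nevertheless, it yields a bounded mixture in which gains and losses almost balance in every component.

**Lemma 3.1.** *If $(U,b)$ has the Aggregation Property, there is a random vector $\mathbf u$, taking finitely many values in $U$, such that*
$$\mathbb E[\mathbf u^+]\leqq\tfrac C3\,b\qquad\text{and}\qquad\mathbb E[\mathbf u]\leqq\delta\,\mathbb E|\mathbf u|.$$

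*Proof.* The set $K:=\operatorname{conv}\{(u^+,u^-):u\in U\}$ is compact. Its elements are exactly the pairs $(\mathbb E[\mathbf u^+],\mathbb E[\mathbf u^-])$ for finitely supported random vectors in $U$. Let $c_k:=(1+1/\delta)^{k-1}$, so that $c_d=C/3$.

First, fix $w\in\Gamma^d$ and number the components so that $w_1b_1\ge\dots\ge w_db_d$. Define the linear functions
$$\Phi_k(p,\bar p):=\sum_{i\le k}w_i\big((1-\delta)p_i-\bar p_i\big).$$
We claim that, for each $k\in[d]$, some $(p,\bar p)\in K$ satisfies $p\leqq c_kb$ and $\Phi_k(p,\bar p)\le0$.

For $k=1$, take $(u^+,u^-)$, where $u$ is given by the Aggregation Property for $H=\{1\}$. Now let $k\ge2$ and let $(p,\bar p)$ satisfy the claim for $k-1$. Then
$$\Phi_k(p,\bar p)\le c_{k-1}w_kb_k.$$
Let $u$ be given by the Aggregation Property for $H=[k]$ and the weights $w_H$. Then
$$\Phi_k(u^+,u^-)\le-\delta\sum_{i\le k}w_iu_i^+\le0 .$$
Set $\rho:=\max_{i\in[d]}u_i^+/b_i$. If $\rho\le c_{k-1}/\delta$, the pair $(u^+,u^-)$ satisfies the claim.

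Otherwise $\rho>1$, so the maximum is attained at an index $i\le k$. Hence
$$\Phi_k(u^+,u^-)\le-\delta\rho\, w_ib_i\le-\delta\rho\, w_kb_k.$$
With $t:=c_{k-1}/(\delta\rho)\in(0,1)$, consider the pair $(1-t)(p,\bar p)+t(u^+,u^-)\in K$. Its first part is at most $(c_{k-1}+t\rho)b=c_kb$. Its value under $\Phi_k$ is at most $(c_{k-1}-t\delta\rho)w_kb_k=0$. This proves the claim.

Next, consider the nonempty compact convex set
$$V:=\{(1-\delta)p-(1+\delta)\bar p:\ (p,\bar p)\in K,\ p\leqq c_db\}.$$
Given a positive vector $v$, choose $w\in\Gamma^d$ with $v\leqq w\leqq(1+\delta)v$. The claim for $k=d$ gives a pair with $p\leqq c_db$ and
$$(1-\delta)v^\top p\le(1-\delta)w^\top p\le w^\top\bar p\le(1+\delta)v^\top\bar p.$$
Thus $\min_{y\in V}v^\top y\le0$ for all positive $v$ and, by continuity, for all $v\geqq0$. Consequently, $V$ cannot be strictly separated from the nonpositive orthant, so it contains a nonpositive vector. The corresponding pair satisfies $p-\bar p\leqq\delta(p+\bar p)$, as required. ∎

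We now perturb the probabilities of $\mathbf u$ so that every component of its mean moves noticeably. The directions of these movements color the objectives with two colors.

**Proposition 3.2.** *Let $(U,b)$ have the Aggregation Property, and let $\mathcal F$ be a family that is not 2-colorable. Then there are $u^*\in U$ and $F\in\mathcal F$ with $u^*_F\leqq0$ and $u^*\leqq Cb$.*

*Proof.* Take $\mathbf u$ from Lemma 3.1 and set $a_i:=\mathbb E|\mathbf u_i|$. For $\xi$ in the cube $[-\frac1{2d},\frac1{2d}]^d$, let
$$\varphi_\xi:=\sum_{j=1}^d\xi_j\operatorname{sgn}(\mathbf u_j)\in[-\tfrac12,\tfrac12],\qquad v_i(\xi):=\mathbb E[\varphi_\xi\,\mathbf u_i].$$
The function $v_i$ is linear, and its coefficient of $\xi_i$ is $a_i$. If the other coordinates are fixed, the inequality $|v_i(\xi)|<\delta a_i$ therefore confines $\xi_i$ to an interval of length $2\delta$. (For $a_i=0$, it has no solution.) So this inequality holds on at most a fraction $2\delta d=\frac1{2d}$ of the cube. Hence some $\xi$ satisfies $|v_i(\xi)|\ge\delta a_i$ for all $i\in[d]$.

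Since $\mathcal F$ is not 2-colorable, some $F\in\mathcal F$ is contained in $\{i:v_i(\xi)\le0\}$ or in its complement. Replacing $\xi$ by $-\xi$ in the second case, we obtain $v_i(\xi)\le-\delta a_i$ for all $i\in F$. The point
$$u^*:=\frac{\mathbb E[(1+\varphi_\xi)\,\mathbf u]}{\mathbb E[1+\varphi_\xi]}$$
is a convex combination of values of $\mathbf u$, so it lies in $U$. For $i\in F$, the $i$th component of the numerator is at most $\delta a_i-\delta a_i=0$. Finally, $\frac12\le1+\varphi_\xi\le\frac32$ gives $u^*\leqq3\,\mathbb E[\mathbf u^+]\leqq Cb$. ∎

### 3.2 Searching a Cell of Weight Vectors

For the rest of Section 3, we fix a set $\emptyset\ne H\subsetneq[d]$, a rational vector $w\in(0,1]^H$, and an integer $n$ with $n^2\ge2d$. Let $J:=[d]\setminus H$ and $k:=|J|$, and identify $\mathbb R^J$ with $\mathbb R^k$. For $y\in\mathbb R^d$ and $\lambda\in\mathbb R^k$, set
$$\ell_y(\lambda):=s\,(w^\top y_H+\lambda^\top y_J).$$
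To *query* $\lambda$ means to call $\mathtt{ALG}_\alpha$ with the weights $w$ on $H$ and $\lambda$ on $J$. By (1), the resulting image $y$ satisfies
$$\ell_y(\lambda)\le\ell_z(\lambda)\qquad\text{for every target }z.\tag{2}$$

We use the volume bound of the central-cut ellipsoid method (Grötschel et al. 1988, Section 3.2) in the following form. Centers outside the box $D$ are cut off by a facet of $D$ without being proposed. For $k=1$, the method is bisection.

**Lemma 3.3 (Ellipsoid method).** *Let $D:=[\frac12,3]^k$. There is a procedure that proposes rational points $\theta^1,\theta^2,\ldots\in D$ of encoding length $\mathcal O(\log n)$ and receives an arbitrary nonzero rational vector $a^r$ after each proposal $\theta^r$. It stops after $\mathcal O(\log n)$ proposals and arithmetic operations. At that point, the set*
$$\{\theta\in D:(a^r)^\top(\theta-\theta^r)\ge0\text{ for all }r\}$$
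*has volume less than $n^{-2k}$.*

Algorithm 1 treats all weight vectors between $\nu$ and $2\nu$, and all targets whose weighted size on $J$ is at most $\sigma$.

> **Algorithm 1.** $\mathtt{CellSearch}(\nu,\sigma)$
>
> *Input:* A positive vector $\nu\in\mathbb Q^k$ and a rational $\sigma>0$. Write $g_y:=s\,(\nu\circ y_J)/\sigma$.
>
> For each $c\in\frac1n\mathbb Z^k\cap[0,3]^k$:
>
> 1. Run the procedure of Lemma 3.3. For a proposal $\theta^r$, query $\nu\circ\theta^r$, obtain a solution $x^r$ with image $y^r$, and reply with $a^r:=g_{y^r}-\theta^r+c$. If $a^r=0$, keep $x^r$ and go to the next $c$ instead.
> 2. Form the half-spaces $P_r:=\{\theta:(a^r)^\top(\theta+s\xi-\theta^r)\ge0\text{ for all }\xi\in[0,n^{-2}]^k\}$.
> 3. Select at most $k+1$ of them that have no common point in $[1,2]^k$, and keep the corresponding solutions $x^r$.
>
> Return all kept solutions.

**Proposition 3.4.** *Algorithm 1 returns $\mathcal O(n^k)$ solutions and uses $\mathcal O(n^k\log n)$ queries and arithmetic operations. If $\nu\leqq\lambda\leqq2\nu$ and $z$ is a target with $\nu^\top z_J\le\sigma$, then the image $y$ of some returned solution satisfies*
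$$\ell_y(\lambda)\le\ell_z(\lambda)+d\sigma/n^2 .$$

*Proof.* We first show that Step 3 is possible. Suppose that some $\theta\in[1,2]^k$ lies in every $P_r$. Then the cube $\theta+s[0,n^{-2}]^k\subseteq D$, which has volume $n^{-2k}$, lies in the set of Lemma 3.3. This is a contradiction, so Helly's theorem provides the required half-spaces.

To find them, split the half-spaces into $k+2$ groups of nearly equal size. By Helly's theorem, some group can be deleted without creating a common point in $[1,2]^k$. Such a group is found in linear time by linear programming in fixed dimension (Megiddo 1984). We repeat this while more than $k+1$ half-spaces remain. Their number decreases geometrically, so Step 3 takes $\mathcal O(\log n)$ operations. The complexity bounds follow.

Now let $\lambda=\nu\circ\theta$ with $\theta\in[1,2]^k$. For any $y$, the affine function $\tilde\ell_y(\cdot):=\ell_y(\nu\circ\cdot)/\sigma$ has gradient $g_y$. Since $\|g_z\|_1\le1$, we have $\theta-g_z\in[0,3]^k$. Choose a grid point $c$ with $\|\theta-g_z-c\|_\infty\le1/n$.

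In the iteration for $c$, there are a kept solution $x^r$ and a point $\theta'=\theta+s\xi$ with $\xi\in[0,n^{-2}]^k$ such that
$$(a^r)^\top(\theta'-\theta^r)\le0.\tag{3}$$
Indeed, either $a^r=0$ for some $r$, or $\theta$ lies outside one of the selected half-spaces.

Write $y:=y^r$. We apply (2) at the queried weight vector, then (3), and then the inequality $p^\top p'\le\frac14\|p+p'\|_2^2$:
$$\begin{aligned}
\tilde\ell_y(\theta')-\tilde\ell_z(\theta')&\le(g_y-g_z)^\top(\theta'-\theta^r)\\
&\le(\theta^r-c-g_z)^\top(\theta'-\theta^r)\\
&\le\tfrac14\|\theta'-c-g_z\|_2^2\ \le\ \tfrac k4\,(2/n)^2=k/n^2 .
\end{aligned}$$
Since $y\geqq0$, we have $g_y^\top(s\xi)\ge0$, and thus $\tilde\ell_y(\theta)\le\tilde\ell_y(\theta')$. Since $\|g_z\|_1\le1$, we have $\tilde\ell_z(\theta')\le\tilde\ell_z(\theta)+1/n^2$. Together, these give $\tilde\ell_y(\theta)-\tilde\ell_z(\theta)\le(k+1)/n^2\le d/n^2$. ∎

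### 3.3 Sweeping over All Cells

Let $L\ge1$ be an integer, and set
$$\tau:=2^{-L},\qquad\gamma:=2d/n^2\le1.$$
Let $\Lambda^{\mathrm{dir}}$ consist of all $\mu\in\{2^{-2L},2^{-2L+1},\dots,1\}^k$ whose largest component is $1$. The cells that we search are those with $\nu=2^t\mu$.

Trying every scale $\sigma$ in every cell would cost an extra factor $L$. Algorithm 2 avoids this by locating the relevant scales through queries along the ray spanned by $\mu$.

> **Algorithm 2.** $\mathtt{Sweep}(H,w)$
>
> For each $\mu\in\Lambda^{\mathrm{dir}}$, with $h(y):=\mu^\top(y_J+\tau\mathbf 1)$:
>
> 1. For $t=-L-1,\dots,L+2$, query $2^t\mu$, keep the solution, and denote its image by $y^t$.
> 2. Set $h_t:=\min_{r\le t}h(y^r)$ if $s=1$, and $h_t:=\max_{r\le t}h(y^r)$ if $s=-1$.
> 3. For $t=-L,\dots,L$ and each integer power of two $\rho$ in
> $$I_t:=\big[\tfrac14\min\{h_{t-1},h_{t+2}\},\ 8\max\{h_{t-1},h_{t+2}\}\big],$$
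> keep the solutions returned by $\mathtt{CellSearch}(2^t\mu,2^t\rho)$.
>
> Return the set $S_{H,w}$ of all kept solutions.

**Proposition 3.5.** *Algorithm 2 returns $\mathcal O((Ln)^k)$ solutions and uses $\mathcal O((Ln)^k\log n)$ queries and arithmetic operations. For each target $z$, there is a point $q\in Q(S_{H,w})$ with*
$$s\,w^\top(q_H-z_H)\le3d\tau\qquad\text{and}\qquad s(q_j-z_j)\le\gamma z_j+4d\tau\quad\text{for all }j\notin H.\tag{4}$$

*Proof.* There are $\mathcal O(L^{k-1})$ directions $\mu$. For each of them, the sequence $(h_t)$ is monotone and lies in $[\tau,2d]$. The interval $I_t$ contains at most $6+|\log h_{t-1}-\log h_{t+2}|$ powers of two. By monotonicity, these numbers sum to at most $6(2L+1)+3\log(2d/\tau)=\mathcal O(L)$. The complexity bounds now follow from Proposition 3.4.

Fix a target $z$ and let $B:=[\tau,1/\tau]^k$. We claim that, for each $\lambda\in B$, the image $y$ of some kept solution satisfies
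$$\ell_y(\lambda)\le\ell_z(\lambda)+\gamma\,\lambda^\top(z_J+\tau\mathbf 1).\tag{5}$$
Rounding the components of $\lambda$ down to powers of two gives $\mu\in\Lambda^{\mathrm{dir}}$ and $t\in\{-L,\dots,L\}$ with $2^t\mu\leqq\lambda\leqq2^{t+1}\mu$. Consider the iteration for $\mu$.

If $\ell_{y^r}(\lambda)\le\ell_z(\lambda)$ for some image $y^r$ from Step 1, then (5) holds. Otherwise, subtracting (2) for the query $2^r\mu$ yields
$$s\,(\lambda-2^r\mu)^\top(y^r_J-z_J)>0\qquad\text{for all }r.\tag{6}$$
We use the following observation. If $c\mu\leqq p\leqq4c\mu$ for some $c>0$, and if $y,y'\geqq0$ satisfy $p^\top y'_J<p^\top y_J$, then
$$c\,h(y')\le p^\top(y'_J+\tau\mathbf 1)<p^\top(y_J+\tau\mathbf 1)\le4c\,h(y).$$
It applies to $p=\lambda-2^r\mu$ for every $r\le t-1$ (with $c=2^{t-1}$), and to $p=2^{t+2}\mu-\lambda$ (with $c=2^t$). Therefore, (6) implies
$$\tfrac14h_{t+2}\le h(z)\le4h_{t-1}\quad\text{if }s=1,\qquad\quad \tfrac14h_{t-1}\le h(z)\le4h_{t+2}\quad\text{if }s=-1.$$
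In both cases, the power of two $\rho$ with $h(z)\le\rho<2h(z)$ lies in $I_t$. Proposition 3.4 applies to $\lambda$, $z$, and the call $\mathtt{CellSearch}(2^t\mu,2^t\rho)$. Its error term is
$$d\,2^t\rho/n^2\le\gamma\,2^th(z)\le\gamma\,\lambda^\top(z_J+\tau\mathbf 1),$$
which proves (5).

For $q\in Q(S_{H,w})$, define
$$e_0:=s\,w^\top(q_H-z_H),\qquad e:=s(q_J-z_J)-\gamma(z_J+\tau\mathbf 1).$$
Inequality (5) says that $\max_{\lambda\in B}\min_q(e_0+\lambda^\top e)\le0$. The function is affine in each of $q$ and $\lambda$, and both domains are polytopes. By the minimax theorem, a single point $q$ satisfies $e_0+\lambda^\top e\le0$ for all $\lambda\in B$.

We have $|e_0|\le|H|$ and $|e_j|\le3$ for $j\in J$. The choice $\lambda=\tau\mathbf 1$ gives $e_0\le3d\tau$. Raising its $j$th component to $1/\tau$ gives $e_j\le\tau(|H|+3k)\le3d\tau$. Since $\gamma\tau\le d\tau$, we obtain (4). ∎

## 4 An Algorithm for Partially Exact Convex Approximation Sets

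The algorithm takes two rational parameters with $0<\varepsilon<1$ and $0\le\eta\le\varepsilon$. Here, $\eta$ is the loss permitted in the objectives of $F$. The case of main interest is $\eta=0$, while $\eta=\varepsilon$ corresponds to ordinary convex approximation. We set
$$L_0:=m+\log\frac1\varepsilon,\qquad L_\eta:=\log\frac{2\alpha\,\mathrm{UB}}{\eta\,\mathrm{LB}}\quad\text{for }\eta>0 .$$

Let $\varepsilon'$ be the power of two in $(\varepsilon/8,\varepsilon/4]$. Let $\kappa:=4m+\log(1/\varepsilon')$ and $\zeta:=\mathrm{LB}/(\alpha^2\,\mathrm{UB})$. The additive error that we can tolerate is
$$\Delta:=\begin{cases}2^{-\kappa(d+1)^2}/(d+1)!&\text{if }\eta=0,\\[2pt] \eta\zeta/(8d)&\text{if }\eta>0.\end{cases}$$

> **Algorithm 3.** Partially exact convex approximation
>
> 1. Compute $m$, $\mathrm{LB}$, and $\mathrm{UB}$. Let $L$ be the smallest integer with $5d\,2^{-L}<\Delta$, and let $n:=\lceil\sqrt{2dC/\varepsilon'}\,\rceil$.
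> 2. For each nonempty $H\subseteq[d]$, let $W_H$ be the set of all $w\in\{(1+\delta)^{-a}:a=0,\dots,L/\delta\}^H$ whose largest component is $1$.
> 3. For each such $H$ and each $w\in W_H$, let $S_{H,w}:=\mathtt{Sweep}(H,w)$ if $H\ne[d]$, and let $S_{H,w}:=\{\mathtt{ALG}_\alpha(w)\}$ if $H=[d]$.
> 4. Return the union $S$ of all sets $S_{H,w}$.

The family $\mathcal F$ is not part of the input. The choices in Step 1 ensure that $5d\tau<\Delta$ and $C\gamma\le\varepsilon'$. We first prove the guarantee up to an additive error.

**Proposition 4.1.** *Let $z$ be a target and let $\mathcal F$ be a family that is not 2-colorable. Then there are $F\in\mathcal F$ and $q\in Q(S)$ with*
$$s(q_i-z_i)\le5d\tau\quad\text{for }i\in F,\qquad s(q_j-z_j)\le\varepsilon'z_j+5d\tau\quad\text{for }j\notin F.\tag{7}$$

*Proof.* We verify the Aggregation Property for
$$U:=\{s(q-z)-4d\tau\mathbf 1:q\in Q(S)\},\qquad b:=\gamma(z+\tau\mathbf 1).$$
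Let $H\neq\emptyset$ and $w\in\Gamma^H$. After dividing by an element of $\Gamma$, we may assume that the largest component of $w$ is $1$.

Bernoulli's inequality gives $(1+\delta)^{-L/\delta}\le\tau$. Raising all components of $w$ below $(1+\delta)^{-L/\delta}$ to this value therefore yields a vector $w'\in W_H$ with $\|w-w'\|_\infty\le\tau$.

Some $q\in Q(S)$ satisfies (4) for $w'$. This follows from Proposition 3.5 if $H\ne[d]$, and from (1) if $H=[d]$. The corresponding point $u\in U$ satisfies $u_j\le\gamma z_j\le b_j$ for $j\notin H$, as well as
$$w^\top u_H\le3d\tau+d\tau-4d\tau\|w\|_1\le0 .$$

Proposition 3.2 now gives $F\in\mathcal F$ and $u^*\in U$ with $u^*_F\leqq0$ and $u^*\leqq Cb\leqq\varepsilon'z+\tau\mathbf 1$. The point $q$ that corresponds to $u^*$ satisfies (7). ∎

The additive error can be removed without changing $S$. The proof is a routine estimate and is given in Appendix A.

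**Lemma 4.2.** *Let $z$ be the target of $x\in X$, and let $F\subseteq[d]$ and $q\in Q(S)$ satisfy (7). Then some point of $\operatorname{conv}f(S)$ approximates $x$ with factor $(1+\eta)\alpha$ in the objectives of $F$, and with factor $(1+\varepsilon)\alpha$ in all other objectives.*

We can now state the main result.

**Theorem 4.3.** *Let $0<\varepsilon<1$ and $0\le\eta\le\varepsilon$, and let*
$$N:=\big(L_\eta/\sqrt\varepsilon\,\big)^{d-1}.$$
*Algorithm 3 returns a set $S$ with $|S|\in\mathcal O(N)$ that is a $\big((1+\eta)\alpha,\,(1+\varepsilon)\alpha,\,\mathcal F\big)$-convex approximation set simultaneously for all families $\mathcal F$ that are not 2-colorable. It makes $\mathcal O(N\log(2/\varepsilon))$ calls to $\mathtt{ALG}_\alpha$ and runs in time*
$$\mathcal O\Big(T_{\mathrm{LB}/\mathrm{UB}}+N\log\tfrac2\varepsilon\cdot T_{\mathtt{ALG}_\alpha}\Big).$$

*Proof.* The approximation guarantee follows from Proposition 4.1 and Lemma 4.2.

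We have $L\in\mathcal O(L_\eta)$, $n\in\mathcal O(1/\sqrt\varepsilon)$, and $|W_H|\in\mathcal O(L^{|H|-1})$. By Proposition 3.5,
$$|S|\le\sum_{\emptyset\ne H\subseteq[d]}\mathcal O\big(L^{|H|-1}(Ln)^{d-|H|}\big)=\mathcal O\big((Ln)^{d-1}\big)=\mathcal O(N).$$
The same sum, multiplied by $\mathcal O(\log n)$, bounds the numbers of calls and arithmetic operations.

Each weight passed to $\mathtt{ALG}_\alpha$ is either a component of a vector in some $W_H$, or the product of a power of two and a coordinate of a proposal from Lemma 3.3. It thus has encoding length $\mathcal O(L+\log n)$. Hence the vectors $a^r$ and the linear programs in Algorithm 1 have polynomial encoding length as well. ∎

For $\eta=\varepsilon$, we have $N=\varepsilon^{(d-1)/2}G$. So the bounds of Theorem 4.3 are then, up to constants, never worse than those of Helfrich et al. (2023), and the term $G^{\lfloor d/2\rfloor+2}$ is absent.

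For $\eta=0$, the same bounds hold whenever $m\in\mathcal O(L_\varepsilon)$. This covers the generic bounds $\mathrm{LB}=2^{-m}$ and $\mathrm{UB}=2^m$. It also covers integer values with $\mathrm{LB}=1$, integral $\mathrm{UB}$, and fixed $\alpha$.

Taking $\alpha=1$ and $\eta=0$, we obtain:

**Corollary 4.4.** *Suppose that the weighted sum scalarization can be solved exactly in polynomial time. Then one can compute, in fully polynomial time, a set $S$ such that every $x\in X$ is $(1+\varepsilon)$-approximated in all objectives by*

1. *a point of $\operatorname{conv}f(S)$ that is at least as good as $f(x)$ in $\lceil d/2\rceil$ objectives, and*
2. *for each $i\in[d]$, a point of $\operatorname{conv}f(S)$ that is at least as good as $f(x)$ in objective $i$.*

For a single prescribed objective, we can say precisely what is needed.

**Corollary 4.5.** *For a problem that satisfies Assumption 2.1, the following are equivalent.*

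1. *A $(1,1+\varepsilon,\{\{1\}\})$-convex approximation set can be computed in fully polynomial time.*
2. *Given a weight vector $\lambda$ and $\varepsilon>0$, one can compute in fully polynomial time a solution $x$ with*
$$s\,\lambda^\top f(x)\le s\Big(\lambda_1f_1(x')+(1+\varepsilon)^s\sum_{j\ge2}\lambda_jf_j(x')\Big)\qquad\text{for all }x'\in X.$$

*Proof.* Given a set as in Statement 1, its best member for $\lambda$ satisfies the inequality in Statement 2.

Conversely, let $\alpha:=1+\varepsilon/3$, and use the algorithm of Statement 2 with accuracy $\varepsilon/3$ as $\mathtt{ALG}_\alpha$. Redefine the target of $x$ as $(\bar f_1(x),\alpha^s\bar f_2(x),\dots,\alpha^s\bar f_d(x))$. For $\eta=0$, the proofs of Proposition 4.1 and Lemma 4.2 use only three facts about targets: they lie in $[0,1]^d$, they satisfy (1), and their denominators are at most $2^{4m}$. All three remain true.

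Algorithm 3 with accuracy $\varepsilon/3$ and $\eta=0$ therefore achieves the factor $1$ in the first objective and $(1+\varepsilon/3)^2\le1+\varepsilon$ in the others. ∎

This settles the question of Helfrich et al. (2023). For a minimization problem, the dual restrict problem takes bounds $B_2,\dots,B_d$ and an accuracy $\varepsilon$. If some solution obeys all bounds, one must return a solution that exceeds them by a factor of at most $1+\varepsilon$ and is at least as good in $f_1$ as every solution that obeys them.

Corollary 4.4 applies to the biobjective minimum $s$-$t$-cut problem. A fully polynomial algorithm for its dual restrict problem, however, would yield classic $(1+\varepsilon)$-approximation sets in fully polynomial time (Herzel et al. 2021). This is impossible unless $\mathsf P=\mathsf{NP}$ (Papadimitriou and Yannakakis 2000). Hence, unless $\mathsf P=\mathsf{NP}$, tractability of the dual restrict problem is not necessary.

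## 5 Limits of Partial Exactness

We now show that Theorem 4.3 covers every family for which it could hold. Like the lower bounds of Bazgan et al. (2024, Theorems 3.3 and 3.4) for classic approximation sets, the construction repeats two conflicting objectives.

**Proposition 5.1.** *Let $\mathcal F$ be 2-colorable and let $r\ge1$ be an integer. There are a minimization instance and a maximization instance with $m\in\mathcal O(r)$ in which every $(1,\beta',\mathcal F)$-convex approximation set has more than $2^r$ elements, for every $\beta'\ge1$. Their weighted sum scalarizations can be solved exactly in polynomial time.*

*Proof.* Let $A$ be as in Definition 2.4. Set $K:=2^r$ and $X:=\{0,\dots,K\}$. Define $p_i(x):=x^2$ for $i\in A$ and $p_i(x):=(K-x)^2$ for $i\notin A$. Let $f_i:=1+p_i$ for minimization, and let $f_i:=1+K^2-p_i$ for maximization. Each weighted sum problem amounts to minimizing a convex quadratic function of one integer variable.

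Let $\mathbf x$ be a random element of a set $S\subseteq X$ such that $\mathbb E[f(\mathbf x)]$ is at least as good as $f(x)$ on some $F\in\mathcal F$. Since $F$ meets both $A$ and its complement,
$$\mathbb E[\mathbf x^2]\le x^2\qquad\text{and}\qquad\mathbb E[(K-\mathbf x)^2]\le(K-x)^2 .$$
Jensen's inequality gives $\mathbb E[\mathbf x]\le x$ and $\mathbb E[\mathbf x]\ge x$. The first displayed inequality then shows that $\mathbf x$ has variance zero, so $x\in S$. Since $x$ was arbitrary, $S=X$. ∎

The obstruction persists for $\alpha>1$. Add, for each $x$, a copy with objective vector $\alpha^sf(x)$, and let $\mathtt{ALG}_\alpha$ always return the copy of an optimal solution. By the same argument, an $(\alpha,\beta',\mathcal F)$-convex approximation set that consists of returned solutions must contain all copies.

Under Assumption 2.1, an instance has only finitely many images, so optimal weighted sum solutions always exist. Theorem 4.3 and Proposition 5.1 therefore yield a dichotomy.

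**Corollary 5.2.** *For a family $\mathcal F$ of subsets of $[d]$, the following are equivalent.*

1. *The family $\mathcal F$ is not 2-colorable.*
2. *Every instance has a $(1,1+\varepsilon,\mathcal F)$-convex approximation set of size polynomial in $m$ and $1/\varepsilon$.*
3. *For every problem with an exact polynomial-time weighted sum algorithm, a $(1,1+\varepsilon,\mathcal F)$-convex approximation set can be computed in fully polynomial time.*

In particular, the number $\lceil d/2\rceil$ in Corollary 4.4 cannot be increased.

Finally, we explain why the encoding length enters our bound for $\eta=0$. The next result shows that $L_0$ cannot be replaced by $L_\varepsilon$.

**Proposition 5.3.** *For every positive integer $K<1/(4\varepsilon)$, there is a biobjective minimization instance with values in $[1,2]$ in which every $(1,1+\varepsilon,\{\{1\}\})$-convex approximation set has $K+1$ elements.*

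*Proof.* Let $X:=\{0,\dots,K\}$, $f_1(x):=1+4^{x-K}$, and $f_2(x):=2-x/K$. Suppose that $x\notin S$, and let $\mathbf x$ be a random element of $S$ with $\mathbb E[f_1(\mathbf x)]\le f_1(x)$. Then $\mathbb E[4^{\mathbf x-x}]\le1$.

Every nonzero integer $j$ satisfies $4^j\ge2+2j$, so $\mathbb E[\mathbf x-x]\le-\frac12$. It follows that $\mathbb E[f_2(\mathbf x)]\ge f_2(x)+\frac1{2K}>(1+\varepsilon)f_2(x)$. Hence every $x$ must belong to $S$. ∎

## 6 Conclusion

Convex approximation algorithms based on weighted sums need not lose a factor $1+\varepsilon$ in every objective. The loss can be avoided on a member of any family that is not 2-colorable, and in general for no other family. One set serves all of these families, and the bounds on its size and construction time have a better dependence on $\varepsilon$ than the earlier bounds for the weaker guarantee.

Our results are worst-case statements for fixed $d$, and we have not tested the algorithm experimentally. The constant $C$ in Proposition 3.2 grows like $d^{\mathcal O(d)}$, and reducing it would be the first step toward a practical implementation. It also remains open whether the factor $\log(2/\varepsilon)$ in the number of calls can be removed while keeping partial exactness.

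## Appendix A: Proof of Lemma 4.2

**Case $\eta=0$.** Set $\hat z_j:=z_j$ for $j\in F$ and $\hat z_j:=(1+s\varepsilon')z_j$ for $j\notin F$. Consider the linear program in nonnegative variables $t$, $\pi_x$ ($x\in S$), and $r_j$ ($j\in[d]$):
$$\min\ t\quad\text{s.t.}\quad s\sum_{x\in S}\pi_x\bar f_j(x)-t+r_j=s\hat z_j\quad(j\in[d]),\qquad\sum_{x\in S}\pi_x=1 .$$
By (7), its optimal value $t^*$ is at most $5d\tau<\Delta$.

The constraint matrix has rank $d+1$ and entries in $[-1,1]$. Images have denominators at most $2^{3m}$, and targets have denominators at most $2^{4m}$. Hence all coefficients and right-hand sides have denominators at most $2^\kappa$.

Suppose that $t^*>0$. Cramer's rule, applied to an optimal basis, gives $t^*=|\det M'|/|\det M|$. Here, $M$ is the basis matrix, and $M'$ arises from $M$ by replacing one column with the right-hand side. We have $|\det M|\le(d+1)!$. Multiplying $\det M'$ by the denominators of all $(d+1)^2$ entries of $M'$ gives a nonzero integer, so $|\det M'|\ge2^{-\kappa(d+1)^2}$. Thus $t^*\ge\Delta$, which is a contradiction.

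Therefore $t^*=0$, and some $q'\in Q(S)$ satisfies $s(q'-\hat z)\leqq0$. Since $1+\varepsilon'\le1+\varepsilon$ and $1-\varepsilon'\ge1/(1+\varepsilon)$, the point $\alpha\,\mathrm{UB}\cdot q'$ has the required properties.

**Case $\eta>0$.** Every nonzero component of an image or a target is at least $\zeta$, and $5d\tau<\eta\zeta/(8d)$. For each $j$ with $z_j>0$, inequality (7) therefore gives
$$s(q_j-z_j)\le\tfrac\eta8z_j\quad\text{if }j\in F,\qquad s(q_j-z_j)\le\tfrac{3\varepsilon}8z_j\quad\text{if }j\notin F.\tag{8}$$

For maximization, components with $z_j=0$ impose no condition. The claim then follows from (8), because $(1-\frac{3t}8)(1+t)\ge1$ for $t\in[0,1]$.

For minimization, write $q$ as a convex combination of images of solutions in $S$. If $z_j=0$, then $q_j<\eta\zeta/(8d)$. So the solutions with $\bar f_j>0$ have total coefficient at most $\eta/(8d)$. Delete these solutions for all such $j$ and renormalize the remaining coefficients.

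The resulting point $q'\in Q(S)$ vanishes wherever $z$ does, and it satisfies $q'\leqq q/(1-\eta/8)$. The claim now follows from (8), from $\eta\le\varepsilon$, and from the inequality $1+\frac{3t}8\le(1+t)(1-\frac t8)$ for $t\in[0,1]$. ∎
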